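\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}

\title{Well-Conditioned Linear Combinations For Simultaneous Matrix Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of $p$ simultaneously diagonalizable complex matrices of size $n$ is often diagonalized through one linear combination. The convergence test of a Newton-type method then depends on the ratio $\kappa$ of the spectral radius of this combination to its smallest eigenvalue gap. We ask how small $\kappa$ can be made, and whether a good combination can be found, when the matrices are linearly independent and their joint eigenvalues are distinct. Given the joint eigenvalues as rational data, a deterministic polynomial-time algorithm finds a combination within a factor $6\sqrt n\log(4n)$ of the optimum. When $p$ is part of the input, a factor $n^{1/2-\varepsilon}$ is NP-hard to achieve. For fixed $p\ge2$, we show that in the worst case the best combination loses a factor of exact order $n^{1-1/(2p)}$ against the joint separation of the family. For fixed $p\ge2$ and independent complex Gaussian eigenvalues, the best $\kappa$ is asymptotic in probability to $n/\sqrt{8(p-1)}$.
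\end{abstract}

\section{Introduction}

\subsection{Our study}

Let $M_1,\ldots,M_p\in\CC^{n\times n}$, $n\ge3$, be linearly independent matrices such that all $\Sigma_k=E^{-1}M_kE$ are diagonal for some invertible $E$. Let $S\in\CC^{n\times p}$ have the diagonal of $\Sigma_k$ as its $k$-th column. The rows $s_1,\ldots,s_n$ of $S$ are the joint eigenvalues of the pencil, and we suppose that they are distinct. For $\alpha\in\CC^p$, the eigenvalues of $M(\alpha)=\sum_k\alpha_kM_k$ are the entries of $S\alpha$. If they are distinct, any diagonalizer of $M(\alpha)$ diagonalizes the whole pencil. We measure the quality of $\alpha$ by
\begin{equation}\label{kappa}
\kappa(\alpha)=\frac{\|S\alpha\|}{\gap(S\alpha)},\qquad
\|\sigma\|=\max_i|\sigma_i|,\qquad \gap(\sigma)=\min_{i\ne j}|\sigma_i-\sigma_j|,
\end{equation}
with $\kappa(\alpha)=+\infty$ if the gap is zero.

This quantity comes from the Newton-type method of Khouja, Mourrain and Yakoubsohn \cite{KMY} for the system $FE=I_n$, $FME=\Sigma$. There $S$ is read from the diagonals of the $F_0M_kE_0$ at an initial point $(E_0,F_0)$. Scale $\alpha$ so that $\|S\alpha\|=1$, and put $Z_0=F_0E_0-I_n$ and $\Delta_0=F_0M(\alpha)E_0-\diag(S\alpha)$. Their test for quadratic convergence \cite[Theorem 3]{KMY} becomes
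\begin{equation}\label{test}
\max(1,\kappa(\alpha))^2\,\max(\|Z_0\|,\|\Delta_0\|)\le0.033 .
\end{equation}
Some dependence on $\kappa(\alpha)$ is unavoidable, since a perturbation of norm $1/(2\kappa(\alpha))$ can make $\diag(S\alpha)$ defective.

To obtain a good combination, \cite[Theorem 6]{KMY} fits $S\alpha$ by least squares to the vector of $n$-th roots of unity, for which the ratio \eqref{kappa} is at most $n/4$. The fitting error enters the residual. That theorem therefore applies only when the roots of unity lie within $O(n^{-2})$ of the column space of $S$, which is a strong restriction when $p<n$. This leads to our question:
\begin{quote}
How large is $\kappa_*=\min_\alpha\kappa(\alpha)$, and how closely can an efficient algorithm approach it?
\end{quote}
Like the least-squares rule, we use only $S$ and do not optimize the residual in \eqref{test}.

The natural benchmark for $\kappa_*$ lets each pair of joint eigenvalues choose its own combination. We define
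\[
g_{ij}=\max\{|(s_i-s_j)\alpha|:\|S\alpha\|\le1\},\qquad \kappa_J=\max_{i\ne j}\frac1{g_{ij}}.
\]
Then $\kappa_J\le\kappa_*$, and $\kappa_*/\kappa_J$ is the cost of replacing the pencil by one matrix. Both numbers depend only on the span of the $M_k$.

\subsection{Related works}

The usual choice of $\alpha$ is a random one, as in polynomial system solving \cite{CGT}. It is analysed in \cite{HK} for symmetric matrices and in \cite{HKP} for general commuting families. By \cite[Lemma 4.4]{HKP} and a union bound, with constant probability a random unit vector contracts no Euclidean distance between joint eigenvalues by more than $O(n\sqrt p)$. These results do not compare the chosen combination with the best one. For tensors, reduction to a pencil of two matrices is a known source of instability \cite{BBV}.

If $p=n$, the spectrum $S\alpha$ is unconstrained. This case is a packing problem, for which the triangular lattice is asymptotically optimal \cite{BBGS}, and $\kappa_*$ has order $\sqrt n$.

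Making $N$ arbitrary linear forms large at one unit vector is NP-hard; see \cite{LSTZ,KLLSW}. Over $\CC$, the semidefinite relaxation of Luo, Sidiropoulos, Tseng and Zhang \cite{LSTZ} loses a factor $O(N)$ in the squared Euclidean norm. For our $\binom n2$ differences this guarantee is a factor of order $n$, even with the Euclidean normalization. We reach $\sqrt n\log n$ by using another objective and the fact that a spectrum lies in a plane. Combining a packing property with a semidefinite program and a random projection is an idea from the bandwidth problem \cite{BKRV}. Polynomial inapproximability is known for the different problem of minimum-distortion embedding in a fixed dimension \cite{MS}.

Our general upper bound adapts the complex plank theorem of Ball \cite{Ball}, in the product-maximization form of Ortega-Moreno \cite{OM}. The new part of the worst-case result is the matching example. It combines the finite parabola of Erd\H os and Tur\'an \cite{ET} with Dirichlet's pigeonhole argument.

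\subsection{Outline}

Our main result is that, unless $\mathrm P=\mathrm{NP}$, the best exponent of $n$ in a polynomial-time approximation of $\kappa_*$ is $1/2$. We also determine the size of $\kappa_*$ for a fixed number of matrices. Sections \ref{s-alg}, \ref{s-hard}, \ref{s-worst} and \ref{s-gauss} prove respectively that:
\begin{itemize}
\item for $S$ with entries in $\QQ(\ii)$, one can compute in deterministic polynomial time an $\alpha$ with $\kappa(\alpha)\le6\sqrt n\log(4n)\,\kappa_*$;
\item with $p$ part of the input, it is NP-hard to distinguish $\kappa_*\le n^{1/2+\varepsilon}$, which is nearly the value for a lattice, from $\kappa_*\ge n^{1-\varepsilon}$, which is nearly the value for the roots of unity;
\item for $p\ge2$ we have $\kappa_*\le5\sqrt{\min(p,6\log n)}\;n^{1-1/(2p)}\kappa_J$, and for fixed $p$ this is attained up to a factor depending only on $p$;
\item for fixed $p\ge2$ and $S$ with independent standard complex Gaussian entries, $\kappa_*/n\to1/\sqrt{8(p-1)}$ in probability.
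\end{itemize}
Section \ref{s-ex} gives exact examples, and Section \ref{s-concl} concludes.

\subsection{Notation and preliminaries}

We write $\|\cdot\|$ for the maximum norm and its operator norm, and $\|\cdot\|_r$ for the $\ell^r$ norm. Logarithms are natural. For a real interval $I$, let $Q(I)=I+\ii I$. A standard complex Gaussian $\zeta$ has density $e^{-|z|^2}/\pi$. Thus $\PP(|\zeta|^2>t)=e^{-t}$, and every disc of radius $r$ has probability at most $r^2$.

We call $S\in\CC^{n\times p}$ \emph{admissible} if $n\ge3$, its rank is $p$ and its rows are distinct. Every admissible $S$ comes from a pencil as above, for instance a diagonal one. We call $S$ \emph{rational} if its entries are in $\QQ(\ii)$. Running times are measured in the bit length of the input.

The number $g_{ij}$ is the distance from $s_i$ to $s_j$ in the norm dual to $\alpha\mapsto\|S\alpha\|$, and the $s_i$ lie in the unit ball of this dual norm. Comparing volumes in $\CC$ and in $\CC^p$ gives
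\begin{equation}\label{trivial}
\kappa_*\ge\frac{\sqrt n-1}2,\qquad \kappa_J\ge\frac{n^{1/(2p)}-1}2 .
\end{equation}
Both of our upper bounds use the following refinement.

\begin{lemma}\label{l-pack}
Let $x_1,\ldots,x_n$ be points of a complex normed space of dimension $d$, with mutual distances $d_{ij}\ge g>0$. Then
\[
\sum_{i<j}d_{ij}^{-2}\le
\begin{cases}
\frac92\,g^{-2}\,n\log n&\text{if }d=1,\\[2pt]
9\,g^{-2}\,n^{2-1/d}&\text{if }d\ge2.
\end{cases}
\]
\end{lemma}

\begin{proof}
Fix $i$, and let $0=r_1<r_2\le\cdots\le r_n$ be the distances from $x_i$ to the $n$ points. For $k\ge2$, the ball of centre $x_i$ and radius $r_k+g/2\le3r_k/2$ contains $k$ disjoint open balls of radius $g/2$. Hence $k\le(3r_k/g)^{2d}$, that is, $r_k^{-2}\le9g^{-2}k^{-1/d}$. The sum $\sum_{k=2}^nk^{-1/d}$ is at most $\log n$ for $d=1$, and at most $2n^{1-1/d}$ for $d\ge2$. Sum over $i$ and divide by $2$.
\end{proof}

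\section{Computing a good combination}\label{s-alg}

We replace the least-squares problem by the convex problem
\begin{equation}\label{relax}
\cE_*=\min_{X\in\cK}\cE(X),\qquad
\cE(X)=\sum_{i<j}\frac1{(s_i-s_j)X(s_i-s_j)^*},
\end{equation}
where $\cK$ is the set of Hermitian positive semidefinite $p\times p$ matrices with $s_iXs_i^*\le1$ for all $i$. The objective has $\binom n2$ terms, but the next lemma bounds it by only $O(n\log n)$ times $\kappa_*^2$.

\begin{lemma}\label{l-relax}
Let $S$ be admissible. Then $\cE_*\le\frac92\kappa_*^2\,n\log n$. If $S$ is rational, one can compute in polynomial time an invertible rational matrix $R$ with $RR^*\in\cK$ and $\cE(RR^*)\le2\cE_*$.
\end{lemma}

\begin{proof}
Take $\alpha$ with $\|S\alpha\|=1$ and $\gap(S\alpha)=1/\kappa_*$. Then $\alpha\alpha^*\in\cK$. Lemma \ref{l-pack}, applied to the entries of $S\alpha$ with $d=1$, bounds $\cE(\alpha\alpha^*)$ as claimed.

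On $\cK$ each denominator in \eqref{relax} is at most $4$, so $\cE_*\ge1/4$. Put $\lambda=1/(4\max_i\|s_i\|_2^2)$ and $\cK'=\{X\in\cK:X\succeq\lambda I_p\}$. If $X\in\cK$, then $\frac34X+\lambda I_p\in\cK'$. Hence the minimum of $\cE$ on $\cK'$ is at most $\frac43\cE_*$.

The convex set $\cK'$ contains the ball of radius $\lambda$ about $2\lambda I_p$. It is bounded because $\operatorname{tr}(XS^*S)\le n$ and $S$ has rank $p$. Its diameter, the number $1/\lambda$ and the Lipschitz constant of $\cE$ on $\cK'$ are at most exponential in a polynomial of the input length. Separation from $\cK'$, and evaluation of $\cE$ and its gradient, take polynomial time. The ellipsoid method \cite{GLS} therefore gives in polynomial time a rational $X\in\cK'$ with
\[
\cE(X)\le\tfrac43\cE_*+\tfrac1{24}\le\tfrac32\cE_* .
\]
Compute the rational factorization $X=UDU^*$ with $U$ unit triangular and $D$ diagonal. Round the square roots of the entries of $D$ downwards, so as to get $R$ with $\frac34X\preceq RR^*\preceq X$. This $R$ has the required properties.
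\end{proof}

The next lemma passes from a matrix to a vector. It is Gaussian rounding, made deterministic by the method of conditional probabilities \cite{AS}.

\begin{lemma}\label{l-round}
Let $T\in\CC^{n\times p}$ be rational, with distinct rows $t_i$ satisfying $\|t_i\|_2\le1$. Put $W=\sum_{i<j}\|t_i-t_j\|_2^{-2}$ and $\Lambda=\lceil\log(4n)\rceil$. One can compute in deterministic polynomial time a rational $z\in\CC^p$ such that
\[
\|Tz\|^2\le\Lambda,\qquad \gap(Tz)^2>\frac1{4W}.
\]
\end{lemma}

\begin{proof}
Let $\zeta\in\CC^p$ have independent standard complex Gaussian entries. Consider the at most $n^2$ bad events
\[
|t_i\zeta|^2>\Lambda,\qquad |(t_i-t_j)\zeta|^2\le\frac1{4W}\quad(i<j).
\]
Let $\Psi_k(z_1,\ldots,z_k)$ be the expected number of bad events when the first $k$ entries of $\zeta$ are set to $z_1,\ldots,z_k$. Then
\[
\Psi_0\le ne^{-\Lambda}+\sum_{i<j}\frac1{4W\|t_i-t_j\|_2^2}\le\frac12 .
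\]

Put $\eta=1/(12n^2p)$, and let $\zeta_0$ be a standard complex Gaussian. Round $\zeta_0$ to the grid $c\eta\ZZ[\ii]$, and replace it by $0$ if $|\zeta_0|>1/\eta$. Let $\nu$ be the resulting law. The $w$-neighbourhood of any circle has Gaussian measure $O(w)$, uniformly in the circle. So, for a small absolute rational constant $c>0$, the measure $\nu$ and the Gaussian measure differ by at most $\eta$ on every disc. Moreover $\nu$ is carried by an explicit set of $O(\eta^{-4})$ grid points.

Suppose that $z_1,\ldots,z_{k-1}$ have been chosen. As a function of $z_k$, each term of $\Psi_k$ equals $F$ or $1-F$, where
\[
F(z_k)=\PP\big(|\mu+az_k+v\zeta_0|\le r\big)
\]
for some constants $\mu,a\in\CC$ and $v,r\ge0$. This is a nonincreasing function of $|\mu+az_k|$. Thus each set $\{F>t\}$ is a disc, the empty set or the plane. Integrating over $t\in[0,1]$ shows that the $\nu$-mean and the Gaussian mean of $F$ differ by at most $\eta$. Consequently some grid point $z_k$ satisfies $\Psi_k\le\Psi_{k-1}+n^2\eta$.

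If $v>0$, a value of $F$ is the Gaussian measure of a disc, and quadrature on a grid gives it within $\eta$ in polynomial time. If $v=0$, it is given by a comparison of rational numbers. By trying all the grid points, we find $z_k$ with $\Psi_k\le\Psi_{k-1}+3n^2\eta$. After $p$ steps, $\Psi_p\le3/4$. Since $\Psi_p$ is the number of bad events at $z$, it is zero.
\end{proof}

\begin{theorem}\label{t-alg}
Given a rational admissible $S$, one can compute in deterministic polynomial time a rational $\alpha$ such that
\[
\kappa(\alpha)\le6\sqrt n\,\log(4n)\,\kappa_* .
\]
\end{theorem}

\begin{proof}
Take $R$ from Lemma \ref{l-relax}, apply Lemma \ref{l-round} to $T=SR$, and put $\alpha=Rz$. Here $W=\cE(RR^*)\le9\kappa_*^2\,n\log n$, so
\[
\kappa(\alpha)^2\le4W\Lambda\le36\,\kappa_*^2\,n\,\Lambda\log n .
\]
Finally $\Lambda\log n\le(\log(4n)+1)(\log(4n)-1)\le\log^2(4n)$.
\end{proof}

\begin{remark}
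The grid search is needed only for determinism. Since $\Psi_0\le1/2$, a single Gaussian sample $\alpha=R\zeta$ satisfies the same bound with probability at least $1/2$.
\end{remark}

\section{Hardness of computing a better combination}\label{s-hard}

We encode graph colouring in a pencil. The device is a pair of planar grids with slightly different meshes, as in a vernier. The two grids contain nearly equal points unless the real part of their relative shift stays away from the integers.

Let $G$ be a simple graph on the vertices $1,\ldots,v$, and let $m$ be its number of vertices plus its number of edges. We take $p=v+1$ variables $\alpha_0,\ldots,\alpha_v$. Let $\ell_1,\ldots,\ell_m$ be the linear forms
\[
3\alpha_u+\tfrac12\alpha_0\quad\text{for each vertex }u,\qquad
\alpha_u-\alpha_w\quad\text{for each edge }uw,\ u<w .
\]
For a positive multiple $q$ of $4$, put
\[
A=\ZZ[\ii]\cap Q([-5q,5q]),\qquad
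B=\{b\in\ZZ[\ii]:|\Re b|\le q/4,\ |\Im b|\le q/2\}.
\]
Define $S$ by listing the entries of $S\alpha$:
\begin{align}
&(20qk+a)\,\alpha_0, && 1\le k\le m,\ a\in A,\label{rowa}\\
&(20qk+b+b/q)\,\alpha_0+\ell_k(\alpha), && 1\le k\le m,\ b\in B,\label{rowb}\\
&-q\,(2u\,\alpha_0+\alpha_u), && 1\le u\le v.\label{rowc}
\end{align}
These forms are distinct, and \eqref{rowa} and \eqref{rowc} show that $S$ has rank $p$. So $S$ is rational and admissible. It has $n=m\big((10q+1)^2+(q/2+1)(q+1)\big)+v$ rows, whence
\begin{equation}\label{size}
100\,mq^2\le n\le110\,mq^2 .
\end{equation}

\begin{lemma}\label{l-red}
If $G$ is $3$-colourable, then $\kappa_*\le336\,mq$. Otherwise $\kappa_*\ge q^2$.
\end{lemma}

\begin{proof}
Let $\chi$ be a proper colouring with values in $\{0,1,2\}$, and take $\alpha_0=1$, $\alpha_u=\chi(u)/3$. Each $\ell_k(\alpha)$ is real, has modulus at most $5/2$, and is at distance at least $1/3$ from $\ZZ$.

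The values \eqref{rowa} are distinct Gaussian integers. The real part of a value \eqref{rowb} is at distance at least $1/3-1/4=1/12$ from $\ZZ$, and is within $q$ of $20qk$. Two values \eqref{rowb} with the same $k$ are at least $1$ apart. The values \eqref{rowc} are negative and at least $q$ apart, whereas all the other values have real part at least $15q$. Hence $\gap(S\alpha)\ge1/12$. Since $\|S\alpha\|\le28mq$, the first claim follows.

Conversely, suppose that $\kappa(\alpha)<q^2$. Scale $\alpha$ so that $\|S\alpha\|=q$; then $\gap(S\alpha)>1/q$. From \eqref{rowa} and then \eqref{rowc} we get
\[
\frac1q<|\alpha_0|\le\frac1{20m},\qquad |\alpha_u|\le1+2v|\alpha_0|\le1.1 .
\]
So $t_k=\ell_k(\alpha)/\alpha_0$ satisfies $|t_k|\le3.3q+1/2$. We claim that
\begin{equation}\label{far}
\operatorname{dist}(\Re t_k,\ZZ)>1/4,\qquad 1\le k\le m .
\end{equation}
If not, write $t_k=z+\vartheta$ with $z\in\ZZ[\ii]$, $|\Re\vartheta|\le1/4$ and $|\Im\vartheta|\le1/2$. A Gaussian integer $b$ nearest to $-q\vartheta$ lies in $B$, because $4$ divides $q$. Both parts of $a=z+b$ have modulus at most $3.8q+1$, so $a\in A$. The values \eqref{rowb} and \eqref{rowa} for these $k,b,a$ differ by $\alpha_0(b/q+\vartheta)$. This has modulus at most $1/q$, a contradiction.

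For the form of a vertex $u$, \eqref{far} says that $3\Re(\alpha_u/\alpha_0)$ is within $1/4$ of an integer $j_u$. Give $u$ the colour $j_u\bmod3$. If the ends of an edge $uw$ had the same colour, then $\Re((\alpha_u-\alpha_w)/\alpha_0)$ would be within $1/6$ of an integer, contrary to \eqref{far}. Thus $G$ is $3$-colourable.
\end{proof}

Deciding $3$-colourability is NP-complete \cite{GJ}. Under the exponential time hypothesis, it cannot be done in time $2^{o(m)}$ \cite{IPZ}.

\begin{theorem}\label{t-hard}
Fix $0<\varepsilon<1/4$, and let the input be a rational admissible $S\in\CC^{n\times p}$.
\begin{enumerate}
\item It is NP-hard to distinguish $\kappa_*\le n^{1/2+\varepsilon}$ from $\kappa_*\ge n^{1-\varepsilon}$, even when $p\le n^\varepsilon$.
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns an $\alpha$ with $\kappa(\alpha)\le n^{1/2-\varepsilon}\kappa_*$ for all inputs with $n$ large.
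\item Under the exponential time hypothesis, the same holds for the factor $\sqrt n/(\log n)^{3/2+\varepsilon}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $q=4m^r$ with $r=\lceil1/\varepsilon\rceil$. Then $S$ is built in polynomial time, and $m\le n^{\varepsilon/2}$. By \eqref{size}, the two cases of Lemma \ref{l-red} give $\kappa_*\le34\sqrt{mn}$ and $\kappa_*\ge n/(110m)$. Since $p\le m+1$, this proves the first claim, as we may assume that $m$ is large. The second claim follows from the first with $\varepsilon/3$ in place of $\varepsilon$, because $\kappa(\alpha)^2$ can be computed exactly.

For the third, put $c=3/2+\varepsilon$, choose a rational $\beta$ with $3/(2c)<\beta<1$, and take $q=4\cdot2^{\lceil m^\beta\rceil}$. Then $\log n\ge m^\beta$, and for large $m$
\[
\frac{\sqrt n}{(\log n)^c}\le11\,q\,m^{1/2-\beta c}<\frac{q^2}{336\,mq}.
\]
An algorithm with this factor would separate the two cases of Lemma \ref{l-red}. It would thus decide $3$-colourability in time $2^{O(m^\beta)}$.
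\end{proof}

\begin{remark}
In \cite{KMY} each $M_k$ has simple eigenvalues. This extra assumption changes none of our results. Indeed, $S(1,t,\ldots,t^{p-1})^{\mathsf T}$ has a repeated entry for at most $\binom n2(p-1)$ integers $t$. Any $p$ other values of $t$ give a basis of the same pencil in which each matrix has simple eigenvalues.
\end{remark}

\section{The worst case for a given number of matrices}\label{s-worst}

Among spectra in the unit disc, the roots of unity maximize the modulus of the discriminant. For $p<n$ we can still maximize a weighted discriminant over the column space of $S$, and this gives a bound valid for every pencil.

\begin{theorem}\label{t-upper}
Let $S$ be admissible, $p\ge2$, and $L=\min(p,6\log n)$. Then
\[
\kappa_*\le5\sqrt L\;n^{1-1/(2p)}\,\kappa_J .
\]
\end{theorem}

\begin{proof}
On $V=S\CC^p$ there is a norm $N$ such that
\begin{equation}\label{smooth}
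\|\sigma\|\le N(\sigma),\qquad
\tfrac12\big(N(\sigma+\tau)^2+N(\sigma-\tau)^2\big)\le N(\sigma)^2+L\|\tau\|^2 .
\end{equation}
If $L=p$, take a Hermitian norm with $\|\cdot\|\le N\le\sqrt p\,\|\cdot\|$, which exists by John's theorem for complex spaces \cite{TJ}. If $L=6\log n$, take $N=\|\cdot\|_r$ with $r=2\log n\ge2$. By the optimal smoothness inequality \cite{BCL}, the mean in \eqref{smooth} is then at most $\|\sigma\|_r^2+(r-1)\|\tau\|_r^2$, and $\|\tau\|_r^2\le e\|\tau\|^2$.

Put $W=\sum_{i<j}g_{ij}^{-2}$ and $w_{ij}=g_{ij}^{-2}/W$. Let $\sigma$ maximize
\[
\Phi(\sigma)=\sum_{i<j}w_{ij}\log|\sigma_i-\sigma_j|
\]
on the unit sphere of $N$. The maximum is finite because the rows of $S$ are distinct. The weights sum to $1$, so $\Phi(\sigma')\le\Phi(\sigma)+\log N(\sigma')$ for all $\sigma'\in V$.

Fix $i<j$, and choose $\tau\in V$ with $\|\tau\|=1$ and $|\tau_i-\tau_j|=g_{ij}$. We average the last inequality over $\sigma'=\sigma+z\tau$, $|z|=\rho$. By Jensen's formula, the mean of $\log|a+zb|$ is $\log\max(|a|,\rho|b|)$, so no term of $\Phi$ decreases on average. By \eqref{smooth} and the concavity of the logarithm, the mean of $\log N(\sigma')$ is at most $L\rho^2/2$. Hence
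\[
w_{ij}\log\frac{\rho\,g_{ij}}{|\sigma_i-\sigma_j|}\le\frac{L\rho^2}2 .
\]
Taking $\rho^2=w_{ij}/L$ gives $|\sigma_i-\sigma_j|\ge(eLW)^{-1/2}$. As $\|\sigma\|\le1$, we obtain $\kappa_*\le\sqrt{eLW}$. Lemma \ref{l-pack} with $d=p$ gives $W\le9\kappa_J^2n^{2-1/p}$, and $3\sqrt e<5$.
\end{proof}

We now construct pencils that attain this order. Their joint eigenvalues form slightly perturbed lattices. The perturbation is chosen so that each short lattice vector appears, as a difference of two points, with every correction from a fine grid.

Let $p\ge2$, let $b\ge24p$ be an integer, and let $P$ be a prime with $b^p<P<2b^p$. For an interval $I$, let $\mathcal B(I)$ be the set of row vectors in $(\ZZ[\ii]\cap Q(I))^p$. Identify the additive group $\ZZ[\ii]/P\ZZ[\ii]$ with that of the field $\mathbb F_{P^2}$ by any isomorphism. For $x\in\ZZ[\ii]^p$ put
\[
\varphi(x)=\sum_{l=1}^px_lb^{l-1}\bmod P,\qquad f(x)=\varphi(x)^2,
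\]
the square being taken in $\mathbb F_{P^2}$. Let $C=\{0,\frac12,\frac\ii2,\frac{1+\ii}2\}$. For $c\in C$, let $r_c(x)$ be the unique point of $c+Q([0,1))$ of the form $y/P$, where $y\in\ZZ[\ii]$ represents $f(x)$.

\begin{lemma}\label{l-parab}
Let $h\in\mathcal B((-b,b))$ be nonzero, and let $y\in\ZZ[\ii]\cap Q([-P/2,P/2])$. There exist $x\in\mathcal B([0,2b))$ and $c\in C$ such that $r_c(x+h)-r_c(x)=y/P$.
\end{lemma}

\begin{proof}
The sum $\sum_lh_lb^{l-1}$ is nonzero, because its first nonzero digit is not divisible by $b$. Its real and imaginary parts have modulus less than $b^p<P$. Hence $\varphi(h)\ne0$. Since $P<2b^p$, expansion in base $b$ shows that $\varphi$ maps $\mathcal B([0,2b))$ onto $\mathbb F_{P^2}$. Now $P$ is odd and
\[
f(x+h)-f(x)=2\varphi(h)\varphi(x)+\varphi(h)^2,
\]
so we can choose $x\in\mathcal B([0,2b))$ for which this difference is $y\bmod P$.

Let $y_0$ represent $f(x)$; then $y_0+y$ represents $f(x+h)$. The points $y_0/P$ and $(y_0+y)/P$ differ by at most $1/2$ in each real coordinate. So both lie in $c'+Q([0,1))$ for some $c'\in\frac12\ZZ[\ii]$. A translation by a Gaussian integer brings $c'$ into $C$.
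\end{proof}

\begin{theorem}\label{t-lower}
For $p\ge2$ and $n\ge4p(96p)^{2p}$, there is an admissible $S\in\CC^{n\times p}$ with
\[
\kappa_J\le25\,p\,n^{1/(2p)},\qquad \kappa_*\ge\frac n{272\,p^2\,16^p}.
\]
Hence, for fixed $p\ge2$, the supremum of $\kappa_*/\kappa_J$ over admissible $S\in\CC^{n\times p}$ has exact order $n^{1-1/(2p)}$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $b$ be the largest integer with $n_0:=4p(4b)^{2p}\le n$. Then $b\ge24p$ and $n<(1+1/b)^{2p}n_0<2n_0$. Let $e_k$ be the $k$-th unit row vector, and consider the $4p$ sets
\[
\Pi_{k,c}=\{2x+r_c(x)e_k:\ x\in\mathcal B([-b,3b))\},\qquad 1\le k\le p,\ c\in C.
\]
Each has $(4b)^{2p}$ points, with coordinates in $Q([-2b,6b))$. Two points of the same set differ by at least $1$ in some coordinate.

List these sets twice, and translate the set in position $t$ by $10bt\,e_1$, for $0\le t<8p$. The rows of $S$ are all the $n_0$ points of the first $4p$ translates, together with any $n-n_0$ points of the others. Any two rows differ by at least $1$ in some coordinate, and all entries have modulus at most $100pb$. Testing with coordinate vectors $\alpha$ gives $g_{ij}\ge1/(100pb)$. Thus $\kappa_J\le100pb\le25p\,n^{1/(2p)}$.

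Let $\alpha\ne0$, scaled so that $\alpha_k=1=\|\alpha\|$ for some $k$. The points of $\Pi_{k,0}$ with $x=0$ and $x=2be_k$ give eigenvalues at distance at least $4b-1$. Therefore
\begin{equation}\label{radius}
\|S\alpha\|\ge b .
\end{equation}
In particular $S$ has rank $p$.

It remains to find two close eigenvalues. For each of the $b^{2p}$ vectors $x\in\mathcal B([0,b))$, write
\[
2P\,x\alpha=y(x)+\vartheta(x),\qquad y(x)\in\ZZ[\ii],\quad\vartheta(x)\in Q([0,1)).
\]
Since $|2x\alpha|<3pb$, the point $y(x)$ lies in $Q([-3pbP,3pbP))$. Divide this square into $(12pb)^2$ half-open squares of side $P/2$. Let $J$ be the largest integer smaller than $b^{p-1}/(12p)$, so that $J\ge b^{p-1}/(24p)$. Divide $Q([0,1))$ into $J^2$ half-open squares of side $1/J$.

As $(12pbJ)^2<b^{2p}$, there are $x'\ne x''$ such that $y(x')$, $y(x'')$ share a square and $\vartheta(x')$, $\vartheta(x'')$ share a square. Put $h=x'-x''$ and $y=y(x'')-y(x')$. Then
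\[
\Big|2h\alpha+\frac yP\Big|=\frac{|\vartheta(x')-\vartheta(x'')|}P\le\frac{\sqrt2}{JP}\le34\,p\,b^{1-2p}.
\]
Take $x$ and $c$ from Lemma \ref{l-parab}. Both $x$ and $x+h$ lie in $\mathcal B([-b,3b))$, and the corresponding points of $\Pi_{k,c}$ differ by $2h+(y/P)e_k$. Since $\alpha_k=1$, their eigenvalues differ by $2h\alpha+y/P$. With \eqref{radius}, this gives
\[
\kappa(\alpha)\ge\frac{b^{2p}}{34p}=\frac{n_0}{136\,p^2\,16^p}\ge\frac n{272\,p^2\,16^p}.
\]
The last claim follows from these bounds and Theorem \ref{t-upper}.
\end{proof}

\begin{remark}
By \eqref{trivial}, for fixed $p$ these pencils have the smallest possible order of $\kappa_J$. For $p=1$ there is no loss at all, since $\kappa_*=\kappa_J$. With two matrices the loss can already be of order $n^{3/4}$.
\end{remark}

\section{Pencils with Gaussian eigenvalues}\label{s-gauss}

The simulations of \cite{KMY} draw the eigenvalues from a normal distribution. Accordingly, let $S$ have independent standard complex Gaussian entries, with $p\ge2$ fixed and $n\to\infty$. For unit vectors put $d(\alpha,\beta)=(1-|\beta^*\alpha|^2)^{1/2}$; in this section, ``unit'' refers to $\|\cdot\|_2$. This is a metric on the projective space, and a ball of radius $r\le1$ has normalized volume $r^{2p-2}$. A maximal $r$-separated set $\mathcal N_r$ thus satisfies
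\begin{equation}\label{net}
r^{-(2p-2)}\le|\mathcal N_r|\le(2/r)^{2p-2}.
\end{equation}

We use Suen's inequality \cite{Suen}; see also \cite[Section 8.7]{AS}. Let $(B_e)$ be finitely many events, indexed by the vertices of a graph with adjacency $\sim$. Suppose that two disjoint subfamilies are independent whenever no edge joins them. Then
\[
\left|\frac{\PP(\text{no }B_e\text{ occurs})}{\prod_e(1-\PP(B_e))}-1\right|\le\exp\Big(\sum_{e\sim f}y_{ef}\Big)-1,
\]
where
\[
y_{ef}=2\big(\PP(B_e\cap B_f)+\PP(B_e)\PP(B_f)\big)\prod_{l\sim e\text{ or }l\sim f}(1-\PP(B_l))^{-1}.
\]

\begin{lemma}\label{l-suen}
Let $\delta=O(\sqrt{\log n}/n)$ and fix $\varepsilon>0$. Uniformly over unit vectors $\alpha,\beta$ with $d(\alpha,\beta)\ge n^{-1+\varepsilon}$,
\begin{align*}
\PP(\gap(S\alpha)>\delta)&=(1+o(1))\,e^{-n^2\delta^2/4},\\
\PP(\gap(S\alpha)>\delta,\ \gap(S\beta)>\delta)&=(1+o(1))\,e^{-n^2\delta^2/2}.
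\end{align*}
\end{lemma}

\begin{proof}
Let $U$ be $\{\alpha\}$ or $\{\alpha,\beta\}$. For $i<j$, let $B_{ij}$ be the event that $|(s_i-s_j)u|\le\delta$ for some $u\in U$. Join two pairs of indices when they intersect. The independence condition holds because the rows are independent.

Given $s_i$, the event $B_{ij}$ has probability at most $2\delta^2$. So two adjacent events occur together with probability at most $4\delta^4$. Each product in $y_{ef}$ has at most $4n$ factors and is $1+o(1)$. Hence $\sum y_{ef}=O(n^3\delta^4)=o(1)$, and
\[
\PP(\text{no }B_{ij}\text{ occurs})=(1+o(1))\exp\Big(-\binom n2\PP(B_{12})\Big).
\]

The variable $(s_1-s_2)\alpha$ is complex Gaussian with variance $2$. For $U=\{\alpha\}$ this gives $\PP(B_{12})=1-e^{-\delta^2/2}=\delta^2/2+O(\delta^4)$, and the first formula follows. Given $(s_1-s_2)\alpha$, the variable $(s_1-s_2)\beta$ is complex Gaussian with variance $2d(\alpha,\beta)^2$. The probability that both have modulus at most $\delta$ is therefore at most $\delta^4/(4d(\alpha,\beta)^2)=o(n^{-2})$. For $U=\{\alpha,\beta\}$ we get $\PP(B_{12})=\delta^2+o(n^{-2})$, which gives the second formula.
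\end{proof}

\begin{theorem}\label{t-gauss}
Fix $p\ge2$, and let $S\in\CC^{n\times p}$ have independent standard complex Gaussian entries. Then, in probability as $n\to\infty$,
\[
\frac{\kappa_*}n\longrightarrow\frac1{\sqrt{8(p-1)}} .
\]
\end{theorem}

\begin{proof}
We first treat the spectral radius. Put $R=\max_i\|s_i\|_2$. Since $\PP(\|s_i\|_2^2>t)=e^{-t}\sum_{k<p}t^k/k!$, we have $R/\sqrt{\log n}\to1$ in probability. Likewise $\|S\beta\|/\sqrt{\log n}\to1$ for each fixed unit vector $\beta$. For unit $\alpha$,
\[
\|S\beta\|-R\|\alpha-\beta\|_2\le\|S\alpha\|\le R .
\]
Taking $\beta$ in a fixed, arbitrarily fine, finite net of the sphere, we obtain
\begin{equation}\label{g-radius}
\sup_{\|\alpha\|_2=1}\left|\frac{\|S\alpha\|}{\sqrt{\log n}}-1\right|\longrightarrow0\quad\text{in probability.}
\end{equation}

Next let $\gamma=\max_{\|\alpha\|_2=1}\gap(S\alpha)$. For a constant $c>0$ put $\delta=2\sqrt{c\log n}/n$, so that $e^{-n^2\delta^2/4}=n^{-c}$. Let $Y$ count the $\beta\in\mathcal N_r$ with $\gap(S\beta)>\delta$.

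Suppose that $c>2p-2$, and take $r=1/(n\log n)$. By \eqref{net} and Lemma \ref{l-suen}, $\mathbb EY\to0$. Every unit vector is within Euclidean distance $\sqrt2\,r$ of a unimodular multiple of a point of $\mathcal N_r$. Hence, with probability tending to $1$,
\[
\gamma\le\delta+2\sqrt2\,rR=(1+o(1))\,\delta .
\]

Suppose that $c<2p-2$. Choose $\varepsilon>0$ with $(2p-2)(1-\varepsilon)>c$, and take $r=n^{-1+\varepsilon}$. Now \eqref{net} and Lemma \ref{l-suen} give
\[
\mathbb EY\to\infty,\qquad \mathbb EY^2\le\mathbb EY+(1+o(1))(\mathbb EY)^2 .
\]
By Chebyshev's inequality $Y>0$, and so $\gamma>\delta$, with probability tending to $1$.

Together the two cases show that $n\gamma/\sqrt{\log n}\to\sqrt{8(p-1)}$ in probability. The theorem follows from \eqref{g-radius}.
\end{proof}

\section{Illustration}\label{s-ex}

The following examples are exact calculations; we report no numerical experiments.

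\subsection{Gaussian pencils and the roots of unity}

The roots of unity have ratio $1/(2\sin(\pi/n))\sim n/(2\pi)$. Since $\sqrt{32}<2\pi<\sqrt{40}$, Theorem \ref{t-gauss} shows that, with probability tending to $1$, six Gaussian diagonal matrices have a combination that is better conditioned than the roots of unity, and five do not.

By contrast, let $\alpha$ be a unit vector chosen independently of $S$. Lemma \ref{l-suen} gives $\PP(\gap(S\alpha)>t/n)\to e^{-t^2/4}$, so $\kappa(\alpha)$ has order $n\sqrt{\log n}$. In this model, optimization gains a factor of order $\sqrt{\log n}$ over a random choice.

\subsection{Fourier pencils}

Let $\omega=e^{2\pi\ii/n}$, and let $S$ have the $n-1$ columns $(\omega^{jk})_{0\le j<n}$, for $0\le k<n$ and $k\ne1$. They are orthogonal to the target $(\omega^j)_j$, so the least-squares rule returns $\alpha=0$. Yet the column $k=n-1$ consists of the roots of unity in another order. Problem \eqref{relax} does not depend on the order of the rows.

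Now let $n=2p\ge4$, and let the rows of $S$ be those of $I_p$ and of $F/p$, where $F=(e^{2\pi\ii jk/p})_{0\le j,k<p}$. Then $\|S\alpha\|=\|\alpha\|$, so $g_{ij}=\|s_i-s_j\|_1$. Two rows of $F$ have squared Euclidean distance $2p$, hence $\ell^1$ distance at least $p$. A row of $I_p$ is at $\ell^1$ distance at least $2-2/p$ from any other row of $S$. Thus $\kappa_J\le1$.

If $\|\alpha\|=1$, then $\|F\alpha/p\|_2\le1$, so at least $p/2$ eigenvalues lie in the disc of radius $\sqrt{2/p}$ about $0$. Comparing areas gives $\kappa_*\ge n/8-\sqrt n/4$. For $p=n/2$, Theorem \ref{t-upper} is therefore sharp up to a factor $O(\sqrt{\log n})$.

\section{Conclusion}\label{s-concl}

A convex program selects, for every admissible rational $S$, a linear combination within $O(\sqrt n\log n)$ of the best conditioned one. Unless $\mathrm P=\mathrm{NP}$, the exponent $1/2$ cannot be lowered. For a fixed number $p\ge2$ of matrices, we have found the exact worst-case order of the loss caused by reduction to one matrix, and the exact asymptotic value of $\kappa_*$ for complex Gaussian eigenvalues.

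Two points remain open: the right power of $\log n$ between Theorems \ref{t-alg} and \ref{t-hard}, and the dependence on $p$ between Theorems \ref{t-upper} and \ref{t-lower}. We have not treated real coefficients, nor the choice of two combinations for the homogenized system of \cite{KMY}.

\end{document}
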